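# Who Are We Playing Against? Learning an Unseen Opponent's Decision Tree from One Player's Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods for learning games from play typically assume that the learner knows which decisions each player faces. This paper studies two-player games in which one player is never observed, and his actions, his information sets and both payoff matrices are unknown. We may offer small bonuses to the other player and record how her play changes in the logit quantal response equilibrium of the reduced normal form. We assume a rank condition, which is generic when she has at least as many degrees of freedom as he does. We show that 1) her second-order response at a single equilibrium determines his entire decision tree, up to coalescing of moves, while her first-order response reveals only its dimension; 2) her third-order response determines both players' payoffs up to strategic equivalence, even in general-sum games; and 3) well-conditioned games can be learned in polynomial time from polynomially many plays, whatever the depth of the tree. For generic zero-sum games, the full response curve identifies the smallest consistent game without any rank condition. One-card poker satisfies the rank condition for every deck.

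## 1 Introduction

Ling, Fang and Kolter [2018] showed how to learn the parameters of a zero-sum game by differentiating through its quantal response equilibrium (QRE). Their method extends to extensive form games because dilated entropy regularization yields the QRE of the reduced normal form. In their last experiment, they recover two target values of a security game from the defender's actions alone. The attacker is unobserved, but the learner is given his decision tree and the functional form of the payoffs. In practice, these may be what we know least about. We may not know how many options an attacker has, how many stages his plan involves, or what he learns along the way.

In this paper, we ask whether the hidden player's decision tree can itself be learned from the other player's actions. The strongest guarantees we know of take the strategy spaces as given, and observe the player whose payoffs they recover. Liao et al. [2026] give rank conditions and sample bounds for zero-sum QRE with known linear features. Barbara et al. [2026] obtain optimal rates for the set of payoffs consistent with observed Nash play. Wu et al. [2022] and Bergerault et al. [2026] learn a logit follower's payoffs from his responses, and Zhang et al. [2025] learn a game by paying and observing every agent. Econometric work uses player-specific payoff shifts, as we do, but relies on knowing the rivals' choice probabilities [Bajari et al., 2010; Liu and Lin, 2026]. Opponent modeling estimates a partly observed strategy under known rules [Nguyen et al., 2026]. To our knowledge, no earlier result recovers the tree of a player who is never seen.

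Our starting point is that the derivatives of the observed player's response are cumulants of the hidden player's random pure strategy, seen through unknown linear maps. A decision makes this random vector a mixture, and parallel information sets make it a product. Each structure alone can be recovered from moments [Frieze et al., 1996; Vempala and Xiao, 2011; Anderson et al., 2013; Anandkumar et al., 2014]. We show that third moments untangle any nesting of the two. We also show that estimation errors add across the levels of the tree, where a direct analysis would have them multiply.

We use the classical technique of splitting a form by computing a commutant [Harrison, 1975; Maehara and Murota, 2011], in an alternation that resembles cograph decomposition [Corneil et al., 1981]. The closest algebraic work is by Gupta et al. [2023], who reconstruct read-once formulas under an unknown linear change of variables from exact black-box access. The hidden player's partition function is also read-once, but here the change of variables acts in the exponents, and we have only a few noisy derivatives.

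We apply the results to one-card poker and a security game. Full proofs are in the Appendix.

## 2 Hidden Opponents in Normal Form Games

We begin with normal form games, where the model is simplest and the zero-sum case reduces to known methods.

### 2.1 The Observation Model

The *hidden* player (he) has mixed strategy $u\in\mathbb R^n$ and payoff $u^TAv$. The *observed* player (she) has mixed strategy $v\in\mathbb R^m$ and payoff $u^TBv+x^Tv$, where $x$ is a bonus chosen by the learner. In a security game, $x$ could be a subsidy on the defender's allocations. The game is zero-sum if $A=-B$.

Let $U$ and $Y$ be the spans of differences of his and her strategies. We take $x\in Y$, and call $d=\dim U\ge1$ the *hidden dimension*. The learner knows her strategy space, but not $n$, $d$, $A$ or $B$.

Both players follow the logit QRE [McKelvey and Palfrey, 1995]. Writing pure strategies as 0/1 vectors, he draws $s$ with probability proportional to $\exp(s^TAv)$, and we put $u(v)=\mathbb E s$. She responds in the same way to $B^Tu+x$. Her rationality parameter is 1, and his is absorbed into $A$. Let $H(v)=\sum_jv_j\log v_j$, with gradients taken in $Y$, and let $\Pi_Y$ be the orthogonal projection onto $Y$. Inverting her choice rule, as in Hotz and Miller [1993], shows that $v$ is an equilibrium strategy exactly when

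$$x=\nabla H(v)-F(v),\qquad F(v)=\Pi_YB^Tu(v).\tag{1}$$

Fix a QRE $(u^*,v^*)$ at $x=0$. The **response of order $k$** consists of $v^*$ and the derivatives of order at most $k$ of the map $x(v)$ at $v^*$. When $Dx(v^*)$ is invertible, this is equivalent to knowing the derivatives up to order $k$ of her equilibrium strategy $v(x)$ at $0$.

### 2.2 Responses Are Cumulants

Let $s$ have its equilibrium distribution. Let $V$ be the $d$-dimensional space of centered linear functions of $s$, with inner product $\langle f,g\rangle=\mathbb E[fg]$. Define $\alpha,\beta:Y\to V$ by

$$\alpha y=(s-u^*)^TAy,\qquad \beta y=(s-u^*)^TBy .$$

Moving from $v^*$ to $v^*+y$ tilts the law of $s$ by $e^{\alpha y}$. Hence, for $k\geq 1$,

$$z^TD^kF(v^*)[y_1,\dots,y_k]=\operatorname{cum}(\beta z,\alpha y_1,\dots,\alpha y_k).\tag{2}$$

Since $H$ is known, the response gives these joint cumulants.

The game has **full rank** if $A$ and $B$, as bilinear forms on $U\times Y$, both have rank $d$. Equivalently, $\alpha$ and $\beta$ are onto. This holds for almost all payoff matrices when $\dim Y\ge d$.

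### 2.3 A Single Hidden Decision

In a full-rank zero-sum game, $\alpha=-\beta$, so (2) gives the second and third moments on $V$. Adjoining the constants yields the space of all functions on his actions, together with its multiplication. The common eigenvectors of the multiplication operators are the indicators of his actions. This is the usual method of moments [Anandkumar et al., 2014].

**A Note on Identifiability.** An extensive form game and its reduced normal form generate identical data, so a tree can only be identified subject to some minimality condition. Full rank is such a condition. Any game consistent with the data has hidden dimension at least $\operatorname{rank}DF(v^*)$, and the full-rank games are exactly those attaining this bound.

## 3 Hidden Opponents in Extensive Form Games

### 3.1 Canonical Trees

We use the sequence form with perfect recall [von Stengel, 1996]. A game now consists of one decision tree for each player and the matrices $A,B$, which incorporate chance. The vectors $u,v$ are realization plans, including a coordinate equal to 1 for the empty sequence $\varnothing$. The 0/1 plans $s$ are the reduced pure strategies. We write $\mathcal C_a$ for the information sets immediately following a sequence $a$, and call these sets *parallel*. We write $p(b)$ for the sequence preceding an action $b$.

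Ling et al. [2018, Theorem 1 and its proof] show that the logit response over reduced pure strategies to a payoff vector $c$ has the realization plan maximizing $c^Tv-H(v)$, where $H(v)=\sum_bv_b\log(v_b/v_{p(b)})$. With this $H$, Sections 2.1 and 2.2 apply unchanged.

Two operations leave the reduced normal form intact [Thompson, 1952]. An information set with one action can be suppressed. An action followed by exactly one information set can be replaced by the actions of that set. We therefore take the hidden tree to be **canonical**: every information set has at least two actions, and every action is followed by zero or at least two information sets.

Two games are **equivalent** if, after an isomorphism of their hidden trees, $u^T(A-A')v$ depends only on $v$ and $u^T(B-B')v$ depends only on $u$. For zero-sum games, this means that the payoffs differ by a constant.

A **coin** is an information set with two actions, neither of which is followed by another of his decisions. It is **fair** if the two actions are equally likely under $u^*$.

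### 3.2 Identification from One Equilibrium

**Theorem 1.** *Among full-rank games with a given tree for the observed player, the following hold.*

*(a) The response of order 2 determines the hidden tree.*

*(b) The response of order 3 determines the game up to equivalence, and hence also $u^*$.*

*(c) The response of order 2 determines the game up to equivalence if and only if $\mathcal C_\varnothing$ contains no coin and no two parallel coins are both fair. Within the class of zero-sum games, the second condition alone is necessary and sufficient.*

*(d) The response of order 1 determines $d$, but is consistent with every canonical tree of dimension $d$ and every interior plan on it. This remains true within the class of zero-sum games.*

*Proof. (Sketch)* Consider the form $S(f,g,h)=\mathbb E[fgh]$. At a decision, $S$ is a direct sum over the actions, provided that constants are included. At parallel information sets, $S$ is a direct sum over those sets, provided that constants are removed. Each kind of splitting prevents the other, so the finest splitting exposes exactly one level of the tree. We alternate between the two. In general-sum games, the inner product on $V$ is also unknown, and we recover it from a curvature identity. The full proof is in Appendices A.1–A.4. ∎

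Thus the order needed does not grow with the depth of the tree. The theorem also recovers the scale of $A$. For example, it identifies the unknown rationality parameter $\lambda$ of a zero-sum opponent, for whom $A=-\lambda B$.

### 3.3 Learning from Finitely Many Plays

Each independent play reveals only her own information sets and actions. Call the game **$R$-conditioned** if:

1. $n$, $m$ and all absolute entries of $A,B$ are at most $R$;
2. on $U\times Y$, both $A$ and $B$ have $d$ singular values at least $1/R$;
3. every $u_a^*$ is at least $1/R$, and each of her sequences occurs in equilibrium play with probability at least $1/R$;
4. $\|Dx(v^*)^{-1}\|\le R$, and for small bonuses play follows the equilibrium branch through $v^*$.

In zero-sum games, condition 4 is automatic. The QRE is unique, and $Dx=\nabla^2H+\beta^*\beta\succeq \frac1m\mathrm{id}$, since $\nabla^2H$ is the inverse covariance of her pure strategy.

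**Theorem 2.** *There is a randomized algorithm which, given $R$ and $\varepsilon,\delta\in(0,1)$, chooses $O(m^3)$ bonuses nonadaptively and uses $\mathrm{poly}(R,1/\varepsilon,\log(1/\delta))$ plays and time. For every $R$-conditioned game, with probability at least $1-\delta$, it returns the hidden tree exactly and $u^*$ to within $\varepsilon$. It also returns payoffs that are within $\varepsilon$ of those of an equivalent game at every pair of plans.*

*Proof. (Sketch)* Finite differences estimate $S$ to some accuracy $\eta$. Each splitting step then locates its subspaces to within $\mathrm{poly}(R)\,\eta$. Every subspace passed down the recursion is closed under the product defined by $S$, so tilting it changes the restricted form only to second order. One level therefore adds only $\mathrm{poly}(R)\,\eta^2$ to the error in the form. The full proof is in Appendix A.5. ∎

The hidden player may have exponentially many pure strategies, and his tree may have depth linear in $n$.

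### 3.4 Dropping the Rank Condition

With exact data, even an observed player with two actions is generically enough.

**Theorem 3.** *Fix a canonical hidden tree of dimension $d$, and suppose $Y\ne0$. For almost every $B$, the function $v(x)$ near $0$ determines the zero-sum game $(-B,B)$ up to equivalence, among all zero-sum games of hidden dimension at most $d$. The words "almost every" cannot be replaced by "every".*

The proof is in Appendix A.6. We make no efficiency claim in this regime.

## 4 Examples

We check the rank condition in two games studied by Ling et al. [2018].

### 4.1 One-Card Poker

There are $k\ge2$ cards with positive weights $\pi_i$ summing to 1. Cards $i\ne j$ are dealt with probability $D_{ij}=\pi_i\pi_j/(1-\pi_i)$. With card $i$, Player 1 bets with probability $b_i$, checks and then calls with probability $c_i$, and otherwise checks and then folds. With card $j$, Player 2 calls a bet with probability $q_j$ and bets after a check with probability $r_j$.

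Put $\sigma_{ij}=\operatorname{sign}(i-j)$. In units of the ante, the bilinear part of Player 1's payoff is

$$\sum_{i\ne j}D_{ij}\big[(2\sigma_{ij}-1)b_iq_j+(\sigma_{ij}+1)b_ir_j+(2\sigma_{ij}+1)c_ir_j\big].$$

This $2k\times2k$ matrix is block triangular. Up to sign, transposition and positive diagonal scaling, each diagonal block has $0$ on its diagonal, $3$ below and $-1$ above. That matrix has determinant $((-3)^k+3)/4\ne0$.

The game therefore has full rank for every deck, whichever player is hidden. Player 1's canonical tree consists of $k$ parallel three-way decisions and has no coins. By Theorem 1(c), Player 2's second-order response determines the whole game, even if the learner does not know that it is zero-sum.

### 4.2 Security Resource Allocation Game

The defender splits $k\ge2$ resources among at least two targets. An attack on target $i$, guarded by $k_i$ resources, yields $r_i2^{-k_i}$ with $r_i\neq0$.

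Suppose $\sum_iw_ir_i2^{-k_i}$ is constant over allocations. Dividing all resources between targets $i$ and $j$ shows that $w_ir_i2^{-t}+w_jr_j2^{t-k}$ is constant on $t=0,1,2$. This forces $w_i=w_j=0$. The single-attack game therefore has full rank, and the defender's play reveals the attacker's options and payoffs without any parametric model.

### 4.3 Discussion

The rank condition does exclude natural games. With two targets and two attack stages, the attacker has $d=5$. His payoffs are polynomials of degree at most two in $2^{-t}$ and $2^{t-k}$, whose product is constant, so the rank is at most 4. Theorems 1 and 2 do not cover this game.

Our results also depend on the reduced normal form QRE, and we do not treat the agent QRE of McKelvey and Palfrey [1998]. We have not optimized the polynomial in Theorem 2 or evaluated the algorithm numerically.

## 5 Conclusion

We have shown that, under a rank condition, one player's response to small incentives reveals her opponent's decision tree, his strategy and both players' payoffs. The exact order of response required is at most three, and the reconstruction is efficient at every depth. It remains open to find efficient algorithms when the hidden player has many more degrees of freedom than the observed one.

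## References

- A. Anandkumar, R. Ge, D. Hsu, S. Kakade, M. Telgarsky. Tensor decompositions for learning latent variable models. *JMLR*, 2014.
- J. Anderson, N. Goyal, L. Rademacher. Efficient learning of simplices. *COLT*, 2013.
- P. Bajari, H. Hong, J. Krainer, D. Nekipelov. Estimating static models of strategic interactions. *J. Bus. Econ. Stat.*, 2010.
- A. Barbara, R. Poiani, M. Bernasconi, A. Celli. Optimal rates for feasible payoff set estimation in games. arXiv:2602.04397, 2026.
- A. Bergerault, C. Kone, G. Ramponi. Learning rewards in strategic games. arXiv:2610.21912, 2026.
- D. Corneil, H. Lerchs, L. Stewart Burlingham. Complement reducible graphs. *Discrete Appl. Math.*, 1981.
- A. Frieze, M. Jerrum, R. Kannan. Learning linear transformations. *FOCS*, 1996.
- N. Gupta, C. Saha, B. Thankey. Equivalence test for read-once arithmetic formulas. *SODA*, 2023.
- D. Harrison. A Grothendieck ring of higher degree forms. *J. Algebra*, 1975.
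- V. J. Hotz, R. Miller. Conditional choice probabilities and the estimation of dynamic models. *Rev. Econ. Stud.*, 1993.
- J. Liao, Z. Zhu, E. Fang, Z. Yang, V. Tarokh. Decoding rewards in competitive games: inverse game theory with entropy regularization. arXiv:2601.12707, 2026.
- C. K. Ling, F. Fang, J. Z. Kolter. What game are we playing? End-to-end learning in normal and extensive form games. *IJCAI*, 2018.
- H. Liu, Z. Lin. What variation identifies payoffs in a dynamic game? arXiv:2609.14069, 2026.
- T. Maehara, K. Murota. Algorithm for error-controlled simultaneous block-diagonalization of matrices. *SIAM J. Matrix Anal. Appl.*, 2011.
- R. McKelvey, T. Palfrey. Quantal response equilibria for normal form games. *Games Econ. Behav.*, 1995.
- R. McKelvey, T. Palfrey. Quantal response equilibria for extensive form games. *Exp. Econ.*, 1998.
- T. Nguyen, G. Seo, X. Wang. Scalable opponent strategy estimation in imperfect-information games. arXiv:2611.40619, 2026.
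- F. Thompson. Equivalence of games in extensive form. RAND RM-759, 1952.
- S. Vempala, Y. Xiao. Structure from local optima: learning subspace juntas via higher order PCA. arXiv:1108.3329, 2011.
- B. von Stengel. Efficient computation of behavior strategies. *Games Econ. Behav.*, 1996.
- P.-Å. Wedin. Perturbation bounds in connection with singular value decomposition. *BIT*, 1972.
- J. Wu, W. Shen, F. Fang, H. Xu. Inverse game theory for Stackelberg games: the blessing of bounded rationality. *NeurIPS*, 2022.
- B. H. Zhang, T. Lin, Y. Chen, T. Sandholm. Learning a game by paying the agents. arXiv:2503.01976, 2025.

## A Proofs and Derivations

### A.1 The Spaces of a Tree

**Notation.** We write $u$ for $u^*$, $|f|$ for the $L^2$ norm, and $[M,L]=ML-LM$. The norm of a multilinear form is its largest absolute value on unit vectors.

Put $c=Av^*$, and define $Z_a=\prod_{I\in\mathcal C_a}Z_I$ and $Z_I=\sum_{b\in I}e^{c_b}Z_b$. Suppose he chooses independently at each information set $I$, taking $b$ with probability $e^{c_b}Z_b/Z_I$. The probability of $s$ then telescopes to $e^{c^Ts}$ times a constant. So this procedure generates the logit law, and its choice probabilities equal $u_b/u_{p(b)}$.

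Let $W_a$ be the span of the random variables $s_b$, for $b$ equal to or below $a$. For $I\in\mathcal C_a$, let $W_I=\sum_{b\in I}W_b$, which contains $s_a=\sum_{b\in I}s_b$. Let $V_a$ and $V_I$ be the orthogonal complements of $s_a$ in $W_a$ and $W_I$. Thus $V_\varnothing=V$, and we write $W=W_\varnothing$. Note that $\dim V_I=1$ exactly when $I$ is a coin.

The form $S(f,g,h)=\mathbb E[fgh]$ has three properties.

- **(F1)** $S(s_a,f,g)=\langle f,g\rangle$ on $W_a$, since elements of $W_a$ vanish when $s_a=0$.
- **(F2)** $W_I=\bigoplus_{b\in I}W_b$ orthogonally, and $S(f,g,\cdot)=0$ for $f,g$ in different summands, since their supports are disjoint.
- **(F3)** $V_a=\bigoplus_{I\in\mathcal C_a}V_I$ orthogonally, and $S(f,g,\cdot)$ vanishes on $W_a$ for $f,g$ in different summands, since these are independent and centered given $s_a=1$.

Unrolling (F2) and (F3) writes each $w\in W$ as an orthogonal sum of a constant $\gamma_\varnothing$ and one term $\sum_{b\in I}\gamma_bs_b$ for each information set. Consequently,

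$$w=\sum_b\gamma_bs_b,\qquad |w|^2=\sum_b\gamma_b^2u_b.\tag{3}$$

It follows that $\sup|w(s)|\le\tau|w|$ for $\tau=(n/\min_bu_b)^{1/2}\geq 1$. Hence $\|S\|\le\tau$, and the fourth-moment form has norm at most $\tau^2$.

For a subspace $X$ and $f\in X$, let $L^X_f$ be the symmetric operator on $X$ given by $\langle L_f^Xg,h\rangle=S(f,g,h)$. We omit $X$ when it is clear. Observe that $L_fg=L_gf$.

### A.2 Splitting Lemmas

**Lemma 1.** *Let $I\in\mathcal C_a$ not be a coin, and work in $X=V_I$. There is a unit vector $e\in V_I$ such that*

$$[L_e,L_h]=(he^T-eh^T)/u_a\quad\text{for all }h\in V_I.\tag{4}$$

*Moreover, the form $\mathrm{Ric}(f,g)=\operatorname{tr}(L_fL_g)-\operatorname{tr}(L_{L_fg})$ has largest eigenvalue $(\dim V_I-1)/u_a$.*

*Proof.* Pick $b\in I$, and let $e$ be the normalization of $s_b-(u_b/u_a)s_a$. On $W_I$, the operator of $s_a$ is the identity and that of $s_b$ is the projection onto $W_b$. By (F2), $L_e^{W_I}$ commutes with every $L_h^{W_I}$. In the decomposition $W_I=\mathbb Rs_a\oplus V_I$, we have

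$$L_h^{W_I}=\begin{pmatrix}0&h^T/\sqrt{u_a}\\ h/\sqrt{u_a}&L_h^{V_I}\end{pmatrix}\qquad(h\in V_I).$$

The lower right block of the vanishing commutator gives (4).

For the second claim, define

$$\rho^X(f,h)=\langle[L_f,L_h]f,h\rangle=|L_fh|^2-\langle L_ff,L_hh\rangle .$$

This is symmetric in $f,h$. On $W_I$ or $W_a$, it is unchanged by adding multiples of $s_a$ to either argument, because $L_{s_a}=\mathrm{id}$ and $[L_f,L_h]s_a=0$. For $f,h\in V_I$, the block form gives

$$\rho^{V_I}(f,h)=\rho^{W_I}(f,h)+|f\wedge h|^2/u_a,$$

where $|f\wedge h|^2=|f|^2|h|^2-\langle f,h\rangle^2$. The same identity holds for $V_a\subset W_a$.

We show by induction from the leaves that $\rho^{W_a}\le0$. At a leaf it is zero. If $\rho^{W_b}\le0$ for all $b\in I$, then $\rho^{W_I}\le0$ by (F2), so $\rho^{V_I}(f,h)\le|f\wedge h|^2/u_a$. By (F3),

$$\rho^{V_a}(f,h)\le\sum_{I\in\mathcal C_a}|f_I\wedge h_I|^2/u_a\le|f\wedge h|^2/u_a,$$

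which gives $\rho^{W_a}\le0$.

Finally, for an orthonormal basis $(h_i)$ of $V_I$,

$$\mathrm{Ric}(f,f)=\sum_i\rho^{V_I}(f,h_i)\le(\dim V_I-1)|f|^2/u_a.$$

By (4), equality holds at $f=e$. ∎

The next lemma shows that the splittings (F2) and (F3) are, apart from coins, unique and well conditioned.

**Lemma 2.** *Let $X$ be either*

*(i) $W_I$, with blocks $W_b$ for $b\in I$; or*

*(ii) a sum of blocks $V_I$, over some non-coin information sets in $\mathcal C_a$.*

*For a linear operator $M$ on $X$, let $\Delta=\max_{|f|=1}\|[M,L_f]\|$. Then $M$ is within $O(n\tau^2\Delta)$ of the span of the block projections. In particular, this span is exactly the commutant of the operators $L_f$.*

*Proof.* The block projections commute with every $L_f$ by (F2) and (F3). For $w$ in a block $X_j$, we claim that

$$|w|\le2\tau\max_{f\in X_j,\,|f|=1}|L_fw|.\tag{5}$$

In case (i), this follows from $L_{s_b}w=w$ and $|s_b|\le1$. In case (ii), choose a unit $h\perp e$ with $w\in\operatorname{span}(e,h)$. Then (4) gives $|w|\le|[L_e,L_h]w|$, which implies (5).

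Let $\Pi_j$ be the projection onto $X_j$. For unit vectors $f\in X_j$ and $g\perp X_j$, we have $L_fg=0$, and so $|L_f\Pi_jMg|=|L_fMg|\le\Delta$. By (5), $\|\Pi_jM(\mathrm{id}-\Pi_j)\|\le2\tau\Delta$. Compressing $M$ to a block does not increase $\Delta$. It therefore remains to show that $M$ is nearly scalar on a single block.

*The block $W_b$.* If $b$ is a leaf, the block is a line. Otherwise, write $Ms_b=cs_b+g$ with $c\in\mathbb R$ and $g\in V_b$. Since $Mw=ML_ws_b$ and $L_wMs_b=cw+L_gw$, we have

$$\|M-c\,\mathrm{id}-L_g\|\le\Delta .$$

The tree is canonical, so (F3) splits $V_b$ into two nonzero parts $V'\oplus V''$. Take unit vectors $f\in V'$ and $h\in V''$. Then $L_hf=0$, so $|L_hMf|\le\Delta$. Also, $L_gf$ equals $\langle g,f\rangle s_b/u_b$ plus an element of $V'$, so $L_hL_gf=\langle g,f\rangle h/u_b$. Hence $|\langle g,f\rangle|\le(1+\tau)\Delta$. Exchanging $V'$ and $V''$ gives $|g|\le2(1+\tau)\Delta$. Thus $\|M-c\,\mathrm{id}\|\le5\tau^2\Delta$.

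*The block $V_I$.* Let $h$ be a unit vector. The identities $L_{Mh}f=L_fMh$ and $ML_hf=ML_fh$ give $\|L_{Mh}-ML_h\|\le\Delta$. Since $L_{Mh}$ is symmetric, $\|L_h(M-M^T)\|\le3\Delta$. By (5), $\|M-M^T\|\le6\tau\Delta$. We may therefore replace $M$ by its symmetric part, which does not increase $\Delta$.

Let $c=\langle Me,e\rangle$ and $M_0=M-c\,\mathrm{id}$. For a unit $h\perp e$, put $J=he^T-eh^T$. By (4), $\|[M,J]\|\le4\tau\Delta$. On the other hand,

$$[M,J]e=M_0h+\langle M_0h,e\rangle e,$$

and this vector has norm at least $|M_0h|$. So $|M_0h|\le4\tau\Delta$. Since $M_0$ is symmetric and $M_0e\perp e$, also $|M_0e|\le4\tau\Delta$. Thus $\|M_0\|\le8\tau\Delta$. ∎

**Lemma 3.** *Work in $X=V_a$, and let $N_a$ be the sum of the lines $V_I$ over the coins in $\mathcal C_a$. Then $N_a$ is the common kernel of the commutators $[L_f,L_h]$, and $N_a^\perp$ is the span of their ranges. For an orthonormal basis $(h_i)$ and $w\in N_a^\perp$,*

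$$\sum_{i,j}|[L_{h_i},L_{h_j}]w|^2\ge|w|^2 .$$

*Let $f_i$ be the normalization of $s_{b_i}-p_is_a$, where $b_i$ is an action of the $i$-th coin and $p_i=u_{b_i}/u_a$. For $w=\sum_iw_if_i$,*

$$L_ww=\sum_i\theta_iw_i^2f_i,\qquad\theta_i=\frac{1-2p_i}{\sqrt{u_ap_i(1-p_i)}},\tag{6}$$

$$2\sum_iw_i^4=3|w|^4+u_a|L_ww|^2-u_a\mathbb E[w^4].\tag{7}$$

*Proof.* The commutators are skew-symmetric, preserve each $V_I$, and vanish on each one-dimensional block. The sum of squares is independent of the basis and additive over blocks. In each non-coin block, choose a basis containing $e$ and a unit $h\perp e$ whose span contains the component of $w$. The bound then follows from (4), and it implies the claims about kernels and ranges.

Direct computation gives $\mathbb Ef_i^3=\theta_i$, $\mathbb Ef_i^4=\theta_i^2+1/u_a$, and $\mathbb E[f_i^2f_j^2]=1/u_a$ for $i\ne j$. A mixed moment in which some $f_i$ appears exactly once is zero. Expanding gives (6) and (7). ∎

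### A.3 The Reconstruction Algorithm

**Stage 1: the inner product.** Let $G=DF(v^*)=\beta^*\alpha$. By full rank, $\ker G=\ker\alpha$, so $\alpha$ identifies $(\ker G)^\perp$ with $V$. In these coordinates, (2) gives

$$L^V_fg=G^+D^2F[f,g],$$

where $G^+$ is the pseudoinverse. Likewise, $\kappa(f,g,h)=G^+D^3F[f,g,h]$ satisfies $\langle\kappa(f,g,h),l\rangle=\operatorname{cum}(f,g,h,l)$.

If the game is known to be zero-sum, the inner product is $-G$. In general, we recover it as follows.

1. Compute $N_\varnothing$ and $N_\varnothing^\perp$ by Lemma 3, and split the latter into the blocks $V_I$ by Lemma 2. Kernels, ranges and commutants can all be computed without knowing the inner product. These subspaces are mutually orthogonal.
2. On each such $V_I$, solve for the symmetric bilinear forms that make every $L_f$ self-adjoint. Such a form is $\langle M\cdot,\cdot\rangle$ with $M$ in the commutant, so it is a multiple of the inner product. The form $\mathrm{Ric}$ is defined by traces alone. By Lemma 1, the correct multiple is the positive one relative to which $\mathrm{Ric}$ has largest eigenvalue $\dim V_I-1$.
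3. On $N_\varnothing$, independence gives $\kappa(w,w,w)=\sum_i(\theta_i^2-2)w_i^3f_i$. Hence the map
$$C(w)=\tfrac12\big(L_wL_ww-\kappa(w,w,w)\big)=\sum_iw_i^3f_i$$
is known, and $|w|^2=\frac13\operatorname{tr}DC(w)$.

We now have $\alpha$, and we obtain $\beta$ from $G=\beta^*\alpha$. Adjoining the constants gives $W$, the form $S$ and, from $\kappa$, the fourth moments.

**Stage 2: the tree.** Start at $W_\varnothing=W$. Given $W_a$, proceed as follows.

1. Solve $L_w=\mathrm{id}$ on $W_a$. Since $\|L_w\|\ge|L_ws_a|=|w|$, the unique solution is $s_a$. Set $u_a=|s_a|^2$. If $\dim W_a=1$, then $a$ is a leaf.
2. Find $N_a\subseteq V_a$ by Lemma 3. Split its complement into the blocks $V_I$ by Lemma 2.
3. Split $N_a$ into its lines using (7). The tensor $\sum_if_i^{\otimes4}$, viewed as an operator on symmetric matrices, has range spanned by the projections $f_if_i^T$.
4. Split each $W_I=\mathbb Rs_a\oplus V_I$ into the blocks $W_b$ by Lemma 2, and recurse on them.

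**Stage 3: the payoffs.** We now know the tree, $u$, and every $s_b$ as a vector in $W$. We can therefore write $\alpha y$ and $\beta y$ as linear functions of $s$. Output the payoffs defined by

$$
\begin{aligned}
s^TA'(v^*+y)&=\sum_{b\neq\varnothing}s_b\log\frac{u_b}{u_{p(b)}}+\alpha y,\\
s^TB'(v^*+y)&=y^T\nabla H(v^*)+\beta y.
\end{aligned}\tag{8}
$$

The sum is the log-probability of $s$, which equals $s^TAv^*$ up to a constant. By (1), $y^T\nabla H(v^*)=u^TBy$. Hence $(A',B')$ is equivalent to $(A,B)$.

Conversely, take any tree, any interior plan $u$ and any linear maps $\alpha,\beta:Y\to V$. Then (8) defines a game with QRE $(u,v^*)$ and with these maps. If $\alpha=-\beta$, the two payoffs add up to a function of $s$ plus a function of $y$, so this game is equivalent to a zero-sum game.

### A.4 Proof of Theorem 1

The algorithm proves (b). It uses the response of order 3 only in step 3 of Stage 1 and step 3 of Stage 2.

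For (a), omit both steps. The number of coins in $\mathcal C_a$ is $\dim N_a$, and there is nothing to find below a coin. The rest of the recursion takes place in $\mathbb R1\oplus N_\varnothing^\perp$, where the inner product is known.

For sufficiency in (c), step 3 of Stage 1 is unnecessary if there is no coin at the root or the game is known to be zero-sum. Suppose that at most one coin in $\mathcal C_a$ is fair. On $N_a$ we have $L_{f_i}=\theta_if_if_i^T$, with at most one $\theta_i$ equal to zero. The commutant of these operators is spanned by the $f_if_i^T$, so it replaces (7).

For necessity, note that an equivalence class contains only finitely many triples $(u,\alpha,\beta)$ on a given tree. It suffices to construct infinitely many triples with the same response of order 2.

*Two fair coins in $\mathcal C_a$.* Write $w=w'+w''$, with $w'$ in the plane of the two coins and $w''$ orthogonal to it. By the expansion (3), $w''$ does not depend on the outcomes of these coins. Conditioning on all other choices gives

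$$\mathbb E[w^3]=\mathbb E[(w'')^3]+3|w'|^2\,\mathbb E[s_aw'']/u_a .$$

So every rotation $O$ of the plane, extended by the identity, preserves $S$. By (2), the triples $(u,O\alpha,O\beta)$ have the same response of order 2. They are distinct because $\alpha$ is onto, and they preserve the relation $\alpha=-\beta$ when it holds.

*A coin at the root.* As its probability ranges over $(0,1)$, its coefficient $\theta$ ranges over $\mathbb R$. For $t>0$, change the probability so that $\theta$ becomes $t\theta$. Multiply the coin's coordinate of $\alpha$ by $1/t$ and that of $\beta$ by $t$. By (F3), the cumulants (2) for $k=1,2$ are unchanged.

For (d), we have $d=\operatorname{rank}G$. Given another tree of dimension $d$ with an interior plan, choose any isometry $O$ from $V$ to the corresponding space $V'$. Then $(O\beta)^*(O\alpha)=G$, and (8) supplies the game. ∎

### A.5 Proof of Theorem 2

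Throughout, $K$ denotes a polynomial in $R$ with absolute coefficients, which may change between occurrences. Call a step *stable* if it runs in polynomial time and, given inputs with error $\eta\le1/K$, returns its discrete outputs exactly and its other outputs with error at most $K\eta$. A composition of a bounded number of stable steps is stable.

Besides smooth operations on well-conditioned inputs and the computation of a largest symmetric eigenvalue, we need two stable steps.

- **Kernels, ranges and pseudoinverses** of a matrix whose nonzero singular values lie in $[1/K,K]$. These are obtained by truncating the singular value decomposition [Wedin, 1972].
- **Recovering block projections from their span.** If the span has dimension $k$, draw a standard Gaussian element of its estimate. With probability at least $1/2$, this is within $K\eta$ of some $\sum_jc_j\Pi_j$ with $|c_j|\le K$ and $|c_i-c_j|\ge1/K$ for $i\neq j$. We repeat until we see $k$ bounded, separated eigenvalue clusters, which takes $O(\log(n/\delta))$ trials except with probability $\delta/\mathrm{poly}(n)$. Since $\sum_jc_j\Pi_j$ is self-adjoint in the true inner product, the resolvent integral shows that the spectral projections of the clusters are within $K\eta$ of the $\Pi_j$.

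**Part 1: estimating the response.** Condition 3 gives $v_b^*\ge1/R$. The derivatives of $F$ are cumulants of bounded variables. Hence $x(v)$ has derivatives up to order 4 bounded by $K$ on a ball of radius $1/(2R)$ about $v^*$. By condition 4 and the inverse function theorem, $v(x)$ exists on a ball of radius $1/K$ and satisfies the same kind of bounds. After shrinking this ball by a polynomial factor, each of her sequences still occurs with probability at least $1/(2R)$.

Fix an orthonormal basis of $Y$ and a step size $t\le1/K$. Use as bonuses $t$ times the sums of at most three basis vectors, with repetition. By Hoeffding's inequality, $Kt^{-8}\log(2/\delta)$ plays estimate her behavioral probabilities, and hence $v(x)$, to within $t^4$ at all these bonuses, with probability $1-\delta/2$. Forward differences give the derivatives of $v$ up to order 3 with error $Kt$. The inverse function formulas and (1) give $v^*$, $DF$, $D^2F$ and $D^3F$ with error $Kt$.

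**Part 2: Stage 1 and single levels.** We have $\tau\le R$. By (3), the maps $\gamma\mapsto\sum_b\gamma_bs_b$ and $\gamma\mapsto\sum_b\gamma_b(s_b-u_b)$ have all nonzero singular values at least $R^{-1/2}$. The kernel of the second map is $U^\perp$. By conditions 1 and 2, the nonzero singular values of $\alpha$, $\beta$ and $G$ therefore lie in $[1/K,K]$. In particular, the coordinates used in Stage 1 distort norms by at most $K$.

Lemmas 2 and 3 bound the nonzero singular values of the linear systems that compute commutants, invariant forms and $N_a$. The bound $\|L_w\|\ge|w|$ does the same for the system that computes $s_a$. Thus Stage 1 and each single level of Stage 2 are stable.

Whitening with the estimated inner product gives coordinates within $Kt$ of an isometry onto $W$. Using this isometry, we regard the outputs of Stage 1 as estimates on $W$ of $S$, the fourth moments, $\alpha$ and $\beta$. They have error at most $\eta=Kt$. Write $S'$ for the estimate of $S$.

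**Part 3: errors add across levels.**

**Lemma 4.** *Let $X\subseteq X_0$ be subspaces such that $S(f,g,h)=0$ whenever $f,g\in X$ and $h\in X_0\cap X^\perp$. Let $X'\subseteq X_0$, and suppose the projections onto $X$ and $X'$ satisfy $\|\Pi-\Pi'\|\le\xi\le1/2$. Then there is an isometry $O:X\to X'$ such that $\|O-\mathrm{id}\|\le2\xi$ and, on $X$, $\|S\circ O-S\|=O(\tau\xi^2)$.*

*Proof.* On $X$ we have $\Pi\Pi'\Pi=\mathrm{id}-\Pi(\Pi-\Pi')^2\Pi$. Put $O=\Pi'(\Pi\Pi'\Pi)^{-1/2}$. For a unit $f\in X$, the vector $\Pi Of=(\Pi\Pi'\Pi)^{1/2}f$ is within $\xi^2$ of $f$. The component of $Of$ orthogonal to $X$ is $(\Pi'-\Pi)Of$, which has norm at most $\xi$. Expand $S(Of,Og,Oh)$ in these components. The terms with exactly one orthogonal component vanish by hypothesis, and the remaining corrections are $O(\tau\xi^2)$. ∎

The hypothesis holds for $W_b\subseteq W_I$ by (F2), and for $W_I\subseteq W_a$ by (F1) and (F3).

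We run Stage 2 so that, at each sequence or information set $\nu$, the algorithm holds a subspace $W'_\nu$. It computes the non-coin children of $\nu$ from the restriction of $S'$ to $W'_\nu$ alone. In particular, $s_a$ is estimated afresh at each sequence.

Let $\nu$ be a node at depth $j$ that is neither a coin nor an action of a coin. We claim that there is an isometry $O_\nu:W_\nu\to W'_\nu$ such that, on $W_\nu$,

$$\|S'\circ O_\nu-S\|\le\eta+jK_0\eta^2,\qquad\|O_\nu-\mathrm{id}\|\le jK_0\eta.\tag{9}$$

Here $K_0$ is a fixed polynomial in $R$, independent of $j$. Since $j\le2n$, taking $\eta\le1/(2nK_0)$ keeps the first bound below $2\eta$.

At the root, take the identity. Suppose (9) holds at $\nu$, and let $\nu'$ be a non-coin child. Pulled back by $O_\nu$, the input at $\nu$ has error at most $2\eta$. By stability, $O_\nu^{-1}W'_{\nu'}$ is within $K\eta$ of $W_{\nu'}$, where $K$ does not depend on $j$ or $K_0$. Take $O$ from Lemma 4 and put $O_{\nu'}=O_\nu O$. Then

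$$\|S'\circ O_{\nu'}-S\|\le\|(S'\circ O_\nu-S)\circ O\|+\|S\circ O-S\|.$$

Composing with an isometry does not increase norms, so the first term is at most $\eta+jK_0\eta^2$. For a suitable $K_0$, the second term is at most $K_0\eta^2$ and $\|O-\mathrm{id}\|\le K_0\eta$. This proves (9).

**Part 4: coins and payoffs.** By (9), the estimated fourth moments on $W_a'$, pulled back to $W_a$, have error at most $K\eta$. A bounded number of further stable steps finds the coins in $\mathcal C_a$ and their actions. The recursion ends there, so these errors do not propagate.

Thus the tree is exact, and every $s_b$ and $u_b$ has error at most $K\eta$. Stage 3 is stable by condition 3 and the singular value bound in Part 2. Choosing $t=\varepsilon/K$ completes the proof. ∎

### A.6 Proof of Theorem 3

Let $\zeta=\Pi_YB^Ts$. In a zero-sum game,

$$F(v^*+y)=-\nabla_y\log\mathbb E\,e^{-\zeta^Ty}.$$

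The function $v(x)$ near $0$ determines $F$ near $v^*$. It therefore determines the Laplace transform of $\zeta$ near $0$, and hence the law of $\zeta$.

For $B$ outside a countable union of proper subspaces, $\Pi_YB^T$ is injective on $U\cap\mathbb Q^n$. Differences of pure strategies span $U\cap\mathbb Q^n$ over $\mathbb Q$. So the differences of the atoms of $\zeta$ span a $\mathbb Q$-vector space $\Lambda$ of dimension $d$.

Consider a second zero-sum game with the same response and hidden dimension $d'\le d$. Its map $\Pi_YB'^T$ sends the rational points of $U'$ onto $\Lambda$. Hence $d'=d$, and this map is also injective. Matching equal values of $\zeta$ now gives a probability-preserving bijection between the pure strategies of the two games. On differences, it agrees with a $\mathbb Q$-linear isomorphism, so it extends to a real affine isomorphism.

This identifies the two spaces $W$, together with all their moments and their maps $\beta=-\alpha$. Stages 2 and 3 use only these data and $v^*$, and they do not require full rank. The two games are therefore equivalent.

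For the last claim, let $\dim Y=1$ and consider the identity

$$(1+z+z^2)(1+z^3+z^6)=(1+z)(1+z^2)(1+z^4)+z^8 .$$

The left side describes two parallel three-way decisions. The right side describes a binary decision, one of whose actions leads to three parallel coins. Both trees are canonical, with $d=4$ and nine pure strategies.

In each tree, give every action its exponent as a score, and let $u$ be the plan of the uniform distribution on pure strategies. For a unit $y\in Y$, let $\beta y=-\alpha y$ be the total score minus 4. By (8), we obtain two zero-sum games with the same $v^*$, in both of which $\beta y$ is uniform on $\{-4,\dots,4\}$. Their functions $v(x)$ coincide, but their hidden trees differ. ∎
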